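# A Short Proof of the Margin Bound in the Predict-then-Optimize Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** When predicted costs are fed to a linear optimization problem, the Smart Predict-then-Optimize (SPO) loss records the excess cost of the resulting decision. El Balghiti, Elmachtoub, Grigas, and Tewari proved a margin-based generalization bound for this discontinuous loss over feasible regions with the *strength property*. We give a simpler proof, with the same hypotheses and constants. One identity replaces their case analysis, and one exchange argument replaces both symmetrization and vector contraction. The exchange argument requires no continuity of the loss. As a result, it also yields a margin bound for every compact convex feasible region, and it improves the coefficient of the complexity term by a factor that can grow with the dimension.

## 1. Introduction

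A planner who routes vehicles using predicted travel times cares about the cost of the routes chosen. The SPO loss of Elmachtoub and Grigas (2022) measures this cost against the best decision in hindsight. A small change in a prediction can move the decision to a distant vertex, so it is not obvious that a small training loss implies a small expected loss.

El Balghiti, Elmachtoub, Grigas, and Tewari (2023), henceforth EEGT, give two guarantees of this kind. The first applies classical counting bounds from multiclass classification. The second, their central result, bounds the SPO risk by an empirical margin loss and the multivariate Rademacher complexity of the hypothesis class. It is their Theorem 4, built on their Theorem 3, and it is the subject of this paper.

Their proof derives stability estimates for the optimal decision and for the loss, both of which blow up near degenerate predictions. It then shows that the margin loss is Lipschitz in three cases, with the two predictions inside the margin, outside it, or on opposite sides. The last case is reduced to the others by the intermediate value theorem. Finally, it invokes a vector contraction inequality and the Rademacher generalization theorem.

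We simplify both halves of this argument. In the geometric half, we keep the *average* of two distances to degeneracy where EEGT pass to the minimum. This average is what the symmetric product rule calls for, so no cases arise (Theorem 1). In the probabilistic half, we use one inequality for exchangeable pairs (Lemma 1). Applied to opposite signs, it bounds the Rademacher complexity of the margin loss. Applied to independent observations, it bounds the risk. These are the two assertions of the main theorem (Theorem 2).

The proof occupies Sections 4.1–4.3. Its only outside inputs are the inequalities of McDiarmid and Szarek, and we include a proof of the latter. Section 4.4 removes the strength property (Theorem 3). Section 3, which is independent of the rest, shows that the counting bound of EEGT needs an assumption on tie-breaking.

### 1.1. Relation to Previous Work

The distance to degeneracy, the strength property, and the margin SPO loss are due to EEGT, whose proof is the simplest earlier one known to us. Like them, we begin by adding two optimality inequalities. An asymmetric product rule appears in one of their three cases.

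Replacing the terms of a supremum one at a time is the method of Meir and Zhang (2003). Maurer (2016) and Cortes et al. (2016) combined it with the Khintchine inequality to prove vector contraction. Comparing the true loss on a second sample with a margin loss on the first is also classical (Bartlett 1998). Lemma 1 merges these ideas. Its statement could be recovered from the Lipschitz envelope of McShane (1934), followed by symmetrization and contraction. Our contribution is a direct proof that needs only one replacement argument.

For general feasible regions, Gupta and Huang (2024) apply vector contraction to a different upper bound on the SPO loss, built from finite differences of the optimal value. Hu et al. (2022) remove a logarithmic factor from the counting bound. Generic quadratic growth, which we use in Section 5, is studied by Bolte et al. (2011).

## 2. Predict-then-Optimize Framework

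Let $S\subseteq\mathbb R^d$ be compact and convex. We assume that $S$ has more than one point, since otherwise every loss below vanishes. Fix an oracle $w^*(u)\in\arg\min_{w\in S}u^Tw$, with arbitrary tie-breaking. For a prediction $u$ and a realized cost vector $c$, the SPO loss is
$$\ell(u,c):=c^Tw^*(u)-c^Tw^*(c).$$
It lies between $0$ and $\omega_S(c):=\max_{w\in S}c^Tw-\min_{w\in S}c^Tw$.

The sample $(x_1,c_1),\dots,(x_n,c_n)$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal C$, where $\mathcal C\subseteq\mathbb R^d$ is bounded. Let $\mathcal H$ be a nonempty class of maps $f:\mathcal X\to\mathbb R^d$. The risk and empirical risk are
$$R_{\rm SPO}(f):=\mathbb E\,\ell(f(x),c),\qquad \hat R_{\rm SPO}(f):=\frac1n\sum_{i=1}^n\ell(f(x_i),c_i).$$

### 2.1. Further Notation

We write $\|\cdot\|$ for a norm on $\mathbb R^d$ and $\|\cdot\|_*$ for its dual. Let $\rho_2(\mathcal C):=\sup_{c\in\mathcal C}\|c\|_2$ and $\omega_S(\mathcal C):=\sup_{c\in\mathcal C}\omega_S(c)$. For $\delta\in(0,1)$, put
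$$\varepsilon_n(\delta):=\omega_S(\mathcal C)\sqrt{\frac{\log(1/\delta)}{2n}}.$$
As usual, the functions and suprema that we integrate are assumed measurable.

### 2.2. Rademacher Complexity and Two Classical Inequalities

Let $\sigma_i\in\{\pm1\}$ and $\boldsymbol\sigma,\boldsymbol\sigma_i\in\{\pm1\}^d$ be uniform and independent of each other and of the data. The multivariate empirical Rademacher complexity is
$$\hat{\mathfrak R}^n(\mathcal H):=\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal H}\frac1n\sum_{i=1}^n\boldsymbol\sigma_i^Tf(x_i),$$
and $\mathfrak R^n(\mathcal H)$ is its expectation over the sample. We use the following two facts.

**Bounded differences (McDiarmid 1989).** Let $G$ be a function of $n$ independent random variables that changes by at most $b/n$ when any one of them is changed. Then $G\le\mathbb EG+b\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

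**Sharp Khintchine inequality (Szarek 1976).** For every $a\in\mathbb R^d$,
$$\|a\|_2\le\sqrt2\;\mathbb E|\boldsymbol\sigma^Ta|.\tag{1}$$
A proof of (1) is in Appendix A.

## 3. Bounds Based on Multiclass Classification

Suppose that $S$ is a polytope with vertex set $\mathfrak S$. Let $D$ be the Natarajan dimension of $\{w^*\circ f:f\in\mathcal H\}$. This is the largest number of points at which one can prescribe two distinct decisions each, so that the class realizes every choice between them. Write
$$\mathfrak R^n_{\rm SPO}(\mathcal H):=\mathbb E\sup_{f\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_i\ell(f(x_i),c_i).$$

**Proposition 1.** *If the oracle always returns a vertex, then*
$$\mathfrak R^n_{\rm SPO}(\mathcal H)\le r_n:=\omega_S(\mathcal C)\sqrt{\frac{2D\log(n|\mathfrak S|^2)}{n}}.$$
*Consequently, with probability at least $1-\delta$, every $f\in\mathcal H$ satisfies $R_{\rm SPO}(f)\le\hat R_{\rm SPO}(f)+2r_n+\varepsilon_n(\delta)$.*

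The argument is classical, and we give it in Appendix B. Theorem 2 of EEGT states these bounds while allowing the oracle to return non-vertices at ties. In that generality they fail, as the following adaptation of a construction of Daniely et al. (2015) shows.

**Example 1 (Ties).** Let $S=[0,1]^2$ and $\mathcal C=\{(1,0)\}$, and let $x$ be uniform on $\mathcal X=\{1,\dots,2n\}$. Assign distinct numbers $s_A\in(0,1)$ to the subsets $A\subseteq\mathcal X$, and break ties by $w^*((-s_A,0))=(1,s_A)$. Let $\mathcal H$ consist of the maps $f_A$ that equal $(-s_A,0)$ on $A$ and $(1,1)$ off $A$.

The decision made by $f_A$ is $(1,s_A)$ on $A$ and $(0,0)$ off $A$. Of any two distinct decisions at a point, one is nonzero and determines $A$. Hence no two points are shattered, and $D=1$. If $A$ is the set of unsampled points, then $\hat R_{\rm SPO}(f_A)=0$ and $R_{\rm SPO}(f_A)\ge1/2$. However, $2r_n+\varepsilon_n(1/2)<0.3$ for $n=1000$. ∎

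The results of the next section hold for every oracle.

## 4. Margin-Based Generalization Bounds

### 4.1. The Margin SPO Loss

We recall three definitions from EEGT.

**Definition 1 (Distance to Degeneracy).** A cost vector is *degenerate* if it has more than one minimizer over $S$. We write $\nu_S(u)$ for the distance in $\|\cdot\|_*$ from $u$ to the set of degenerate vectors.

That set contains $0$, so $\nu_S$ is finite and $1$-Lipschitz.

**Definition 2 (Strength Property).** The set $S$ has the *strength property* with parameter $\mu>0$ if
$$u^T(w-w^*(u))\ge\frac{\mu\,\nu_S(u)}2\,\|w-w^*(u)\|^2\qquad\text{for all }w\in S,\ u\in\mathbb R^d.\tag{2}$$

**Definition 3 (Margin SPO Loss).** For $\gamma>0$, let $t(u):=\min\{1,\nu_S(u)/\gamma\}$ and
$$\ell^\gamma(u,c):=t(u)\,\ell(u,c)+(1-t(u))\,\omega_S(c).$$

Thus $0\le\ell(u,c)\le\ell^\gamma(u,c)\le\omega_S(c)$. The associated empirical risk and empirical Rademacher complexity are
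$$\hat R^\gamma_{\rm SPO}(f):=\frac1n\sum_{i=1}^n\ell^\gamma(f(x_i),c_i),\qquad
\hat{\mathfrak R}^n_{\gamma\rm SPO}(\mathcal H):=\mathbb E_\sigma\sup_{f\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_i\ell^\gamma(f(x_i),c_i).$$

**Theorem 1.** *If $S$ has the strength property with parameter $\mu$, then for all $u,v,c\in\mathbb R^d$ and $\gamma>0$,*
$$\frac{\nu_S(u)+\nu_S(v)}2\,\|w^*(u)-w^*(v)\|\le\frac{\|u-v\|_*}{\mu},\tag{3}$$
$$|\ell^\gamma(u,c)-\ell^\gamma(v,c)|\le\frac{\|c\|_*+\mu\,\omega_S(c)}{\gamma\mu}\,\|u-v\|_*.\tag{4}$$

*Proof.* Put $e:=w^*(u)-w^*(v)$. Apply (2) at $u$ with $w=w^*(v)$ and at $v$ with $w=w^*(u)$, and add:
$$\mu\,\frac{\nu_S(u)+\nu_S(v)}2\,\|e\|^2\le(v-u)^Te\le\|u-v\|_*\|e\|.$$
This gives (3). Let $\bar t$ and $\bar\ell$ be the averages of $t(\cdot)$ and $\ell(\cdot,c)$ over the two points $u,v$. Since $\ell(u,c)-\ell(v,c)=c^Te$, we have the identity
$$\ell^\gamma(u,c)-\ell^\gamma(v,c)=\bar t\;c^Te+\big(t(v)-t(u)\big)\big(\omega_S(c)-\bar\ell\big).$$
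By $t\le\nu_S/\gamma$ and (3), the first term has absolute value at most $\|c\|_*\|u-v\|_*/(\gamma\mu)$. Since $t$ is $(1/\gamma)$-Lipschitz, the second has absolute value at most $\omega_S(c)\|u-v\|_*/\gamma$. ∎

Inequality (4) is part (c) of Theorem 3 of EEGT. Their parts (a) and (b) follow from (3), because an average is at least a minimum and $|c^Te|\le\|c\|_*\|e\|$.

### 4.2. Passing to Multivariate Rademacher Complexity

Let $\phi,\psi:\mathbb R^d\times\mathcal Y\to\mathbb R$ be two bounded losses, where $\mathcal Y$ is any label space. For $z=(x,y)$, write $\phi_f(z):=\phi(f(x),y)$ and $\psi_f(z):=\psi(f(x),y)$. A random pair $(z,z')$ is *exchangeable* if it has the same law as $(z',z)$.

**Lemma 1 (Exchange).** *Suppose that, for some $L\ge0$,*
$$\phi(u,y)-\psi(v,y)\le L\|u-v\|_2\qquad\text{for all }u,v,y.\tag{5}$$
*Let $(z_1,z_1'),\dots,(z_n,z_n')$ be independent exchangeable pairs, independent of the $\boldsymbol\sigma_i$, with $z_i=(x_i,y_i)$. Then*
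$$\mathbb E\sup_{f\in\mathcal H}\sum_{i=1}^n\big[\phi_f(z_i')-\psi_f(z_i)\big]\le2\sqrt2\,L\;\mathbb E\sup_{f\in\mathcal H}\sum_{i=1}^n\boldsymbol\sigma_i^Tf(x_i).$$

*Proof.* Fix any $A:\mathcal H\to\mathbb R$, and for $z=(x,y)$ set
$$T(z,z'):=\sup_f\{A(f)+\phi_f(z')-\psi_f(z)\},\qquad M(z):=\mathbb E_{\boldsymbol\sigma}\sup_f\{A(f)+2\sqrt2L\,\boldsymbol\sigma^Tf(x)\}.$$
Restrict the supremum in $M$ to two functions $f,g$. We have $\max\{a,b\}=\frac12(a+b+|a-b|)$, and $\mathbb E|a+\xi|\ge\mathbb E|\xi|$ for any symmetric random variable $\xi$. Therefore
$$\begin{aligned}M(z)&\ge\tfrac12\big(A(f)+A(g)\big)+\sqrt2L\,\mathbb E\big|\boldsymbol\sigma^T(f(x)-g(x))\big|\\&\ge\tfrac12\big(A(f)+A(g)\big)+\phi_g(z)-\psi_f(z),\end{aligned}$$
where the second inequality uses (1) and (5). Add the same inequality at $z'$, with $f$ and $g$ interchanged:
$$M(z)+M(z')\ge\big[A(f)+\phi_f(z')-\psi_f(z)\big]+\big[A(g)+\phi_g(z)-\psi_g(z')\big].$$
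Taking suprema over $f$ and $g$ gives $M(z)+M(z')\ge T(z,z')+T(z',z)$. For an exchangeable pair, it follows that $\mathbb E\,T(z,z')\le\mathbb E\,M(z)$.

Apply this for $i=1,\dots,n$ in turn, conditioning on the variables with other indices and letting $A(f)$ be the sum of the other $n-1$ current terms. Step $i$ replaces $\phi_f(z_i')-\psi_f(z_i)$ by $2\sqrt2L\,\boldsymbol\sigma_i^Tf(x_i)$ without decreasing the expected supremum. After averaging over the sign vectors, each of these suprema is bounded below by a constant, so the conditioning is justified by Tonelli's theorem. ∎

**Corollary 1.** *Suppose that $\psi:\mathbb R^d\times\mathcal C\to[0,\omega_S(\mathcal C)]$ satisfies $\ell(u,c)-\psi(v,c)\le L\|u-v\|_2$ for all $u,v,c$. Then, with probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*
$$R_{\rm SPO}(f)\le\frac1n\sum_{i=1}^n\psi(f(x_i),c_i)+2\sqrt2\,L\,\mathfrak R^n(\mathcal H)+\varepsilon_n(\delta).$$

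*Proof.* Let $z_i=(x_i,c_i)$ and $G:=\sup_f\{R_{\rm SPO}(f)-\frac1n\sum_i\psi_f(z_i)\}$. Changing one observation changes $G$ by at most $\omega_S(\mathcal C)/n$, so $G\le\mathbb EG+\varepsilon_n(\delta)$ with probability at least $1-\delta$. Let $z_1',\dots,z_n'$ be an independent second sample. Jensen's inequality and Lemma 1 give
$$\mathbb EG\le\mathbb E\sup_f\frac1n\sum_{i=1}^n\big[\ell_f(z_i')-\psi_f(z_i)\big]\le2\sqrt2L\,\mathfrak R^n(\mathcal H).\qquad∎$$

### 4.3. The Generalization Bound in the $\ell_2$ Case

We can now prove Theorem 4 of EEGT.

**Theorem 2.** *Let $S$ have the strength property with parameter $\mu>0$ for the $\ell_2$-norm. Fix $\gamma>0$ and put*
$$L:=\frac{\rho_2(\mathcal C)+\mu\,\omega_S(\mathcal C)}{\gamma\mu}.$$
*For every fixed sample,*
$$\hat{\mathfrak R}^n_{\gamma\rm SPO}(\mathcal H)\le\sqrt2\,L\,\hat{\mathfrak R}^n(\mathcal H).\tag{6}$$
*Moreover, with probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*
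$$R_{\rm SPO}(f)\le\hat R^\gamma_{\rm SPO}(f)+2\sqrt2\,L\,\mathfrak R^n(\mathcal H)+\omega_S(\mathcal C)\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{7}$$

*Proof.* For (6), take labels $y=(c,s)\in\mathcal C\times\{\pm1\}$ and $\phi(u,y)=\psi(u,y)=s\,\ell^\gamma(u,c)$. Condition (5) holds by (4). The pair $z_i=(x_i,c_i,-\sigma_i)$, $z_i'=(x_i,c_i,\sigma_i)$ is exchangeable, and Lemma 1 reads
$$2n\,\hat{\mathfrak R}^n_{\gamma\rm SPO}(\mathcal H)\le2\sqrt2\,L\,n\,\hat{\mathfrak R}^n(\mathcal H).$$
For (7), apply Corollary 1 with $\psi=\ell^\gamma$. Its hypothesis follows from $\ell\le\ell^\gamma$ and (4). ∎

### 4.4. Removing the Strength Property

Corollary 1 does not ask $\psi$ to be continuous. We may therefore measure the margin of each prediction by its own quadratic growth constant,
$$\kappa_S(v):=\inf_{w\in S\setminus\{w^*(v)\}}\frac{v^T(w-w^*(v))}{\|w-w^*(v)\|_2^2}\ \ge0.$$
For $\lambda>0$, let $\tau(v):=\min\{1,\kappa_S(v)/\lambda\}$ and
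$$\psi^\lambda(v,c):=\tau(v)\,\ell(v,c)+(1-\tau(v))\,\omega_S(c).$$

**Theorem 3.** *Let $S$ be any compact convex set with more than one point, and fix $\lambda>0$. With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*
$$R_{\rm SPO}(f)\le\frac1n\sum_{i=1}^n\psi^\lambda(f(x_i),c_i)+\frac{2\sqrt2\,\rho_2(\mathcal C)}{\lambda}\,\mathfrak R^n(\mathcal H)+\varepsilon_n(\delta).$$
*In particular, under the hypotheses of Theorem 2, the bound (7) also holds with $L$ replaced by $L':=2\rho_2(\mathcal C)/(\gamma\mu)$.*

*Proof.* Put $e:=w^*(u)-w^*(v)$. Optimality of $w^*(u)$ gives $u^Te\le0$, so
$$\kappa_S(v)\|e\|_2^2\le v^Te\le(v-u)^Te\le\|u-v\|_2\|e\|_2.$$
Hence $\kappa_S(v)\|e\|_2\le\|u-v\|_2$. Since $\ell(u,c)\le\omega_S(c)$, we obtain
$$\ell(u,c)-\psi^\lambda(v,c)\le\tau(v)\,c^Te\le\frac{\|c\|_2}{\lambda}\|u-v\|_2,$$
and Corollary 1 applies.

The strength property says that $\kappa_S\ge\mu\nu_S/2$. With $\lambda=\gamma\mu/2$, it gives $\tau\ge t$ and thus $\psi^\lambda\le\ell^\gamma$. This proves the last assertion. ∎

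## 5. Applications to Strongly Convex, Polyhedral, and General Sets

We first compare $L'$ with $L$ on two standard feasible regions.

**Example 2 (Euclidean Ball).** For the unit ball, $\nu_S(v)=\|v\|_2$, the strength property holds with $\mu=1$, and $\omega_S(c)=2\|c\|_2$. Thus $L=3\rho_2(\mathcal C)/\gamma$ and $L'=2\rho_2(\mathcal C)/\gamma$. ∎

**Example 3 (Cube).** For $S=[0,1]^d$, we have $\nu_S(v)=\min_j|v_j|$ and
$$v^T(w-w^*(v))=\sum_j|v_j|\,|w_j-w_j^*(v)|\ge\nu_S(v)\|w-w^*(v)\|_2^2.$$
The strength property therefore holds with $\mu=2$. For $\mathcal C=[-1,1]^d$, we get $L=(d+\sqrt d/2)/\gamma$ and $L'=\sqrt d/\gamma$. The gain exceeds a factor of $\sqrt d$. ∎

**Remark 1 (Szarek's Inequality Is Unavoidable).** Inequality (6) implies (1). Given a unit vector $a$, choose an orthogonal matrix $Q$ whose first column is $a$. Take $S=Q[0,1]^d$, the single cost vector $c=Q(1,\dots,1)^T$, and $n=\gamma=1$. Let $\mathcal H$ consist of the constant predictions $c$ and $c-a$, whose margin losses are $0$ and $d$. With $\mu=2$, inequality (6) becomes
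$$1\le\sqrt2\,\Big(1+\frac1{2\sqrt d}\Big)\,\mathbb E|\boldsymbol\sigma^Ta|.$$
Padding $a$ with zeros and letting $d\to\infty$ gives (1). ∎

Theorem 3 also covers regions without the strength property, such as the $\ell_q$ balls with $2<q<\infty$ mentioned by EEGT. The following known fact shows that its margin is nontrivial for every region (see Bolte et al. 2011). A proof is in Appendix C.

**Proposition 2.** *For Lebesgue-almost every $v$, we have $\kappa_S(v)>0$. At such $v$, $\psi^\lambda(v,\cdot)=\ell(v,\cdot)$ for all sufficiently small $\lambda$.*

## 6. Conclusions and Future Directions

The margin bound of EEGT follows from one product identity and one exchange inequality. The risk bound needs only a one-sided comparison between the SPO loss and the loss charged on the training sample, and such a comparison is available for every compact convex region. It would be useful to compute or bound $\kappa_S$ efficiently for regions described by constraints. Since Lemma 1 does not use linearity of the objective, it may also help with nonlinear decision problems.

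## Appendix

### A. Proof of Inequality (1)

This argument is due to Latała and Oleszkiewicz (1994). Let $F(\boldsymbol\sigma):=|\boldsymbol\sigma^Ta|$. Expand $F=\sum_{J\subseteq\{1,\dots,d\}}F_J\chi_J$ in the orthonormal basis in which $\chi_J$ is the product of the coordinates indexed by $J$.

Let $\boldsymbol\sigma^{(j)}$ be $\boldsymbol\sigma$ with coordinate $j$ flipped. Since $\sum_j\boldsymbol\sigma^{(j)}=(d-2)\boldsymbol\sigma$, the triangle inequality gives
$$(d-2)F(\boldsymbol\sigma)\le\sum_jF(\boldsymbol\sigma^{(j)})=\sum_J(d-2|J|)F_J\chi_J(\boldsymbol\sigma).$$
Multiplying by $F\ge0$ and averaging yields $\sum_J(|J|-1)F_J^2\le0$. As $F$ is even, $F_J=0$ when $|J|=1$. Hence $\sum_{J\ne\emptyset}F_J^2\le F_\emptyset^2$, and
$$\|a\|_2^2=\mathbb EF^2\le2F_\emptyset^2=2(\mathbb EF)^2.\qquad∎$$

### B. Proof of Proposition 1

We use the counting argument of Natarajan (1989) and Haussler and Long (1995). Put $m:=\binom{|\mathfrak S|}2$. We claim that any $\mathcal F\subseteq\mathfrak S^n$ of Natarajan dimension at most $D$ has at most $(1+nm)^D$ elements. This is clear if $n=0$ or $D=0$.

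Otherwise, let $\mathcal F'$ be the set of prefixes of length $n-1$. For each pair $\{a,b\}$ of distinct vertices, let $\mathcal F_{ab}$ be the set of prefixes that extend in $\mathcal F$ by both $a$ and $b$. Then $\mathcal F'$ has dimension at most $D$, and each nonempty $\mathcal F_{ab}$ has dimension at most $D-1$. A prefix with $r$ extensions lies in $\binom r2\ge r-1$ of the sets $\mathcal F_{ab}$. By induction on $n$,
$$|\mathcal F|\le|\mathcal F'|+\sum_{\{a,b\}}|\mathcal F_{ab}|\le(1+(n-1)m)^{D-1}(1+nm)\le(1+nm)^D.$$

Thus $\mathcal H$ produces at most $N:=(n|\mathfrak S|^2)^D$ loss vectors on any sample. For $\theta>0$, Jensen's inequality and $\cosh s\le e^{s^2/2}$ give Massart's estimate
$$\exp\Big(\theta\,\mathbb E_\sigma\sup_f\sum_i\sigma_i\ell(f(x_i),c_i)\Big)\le N\exp\big(n\theta^2\omega_S(\mathcal C)^2/2\big).$$
Taking logarithms and optimizing over $\theta$ proves the first assertion.

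The second follows from the standard Rademacher bound (Mohri et al. 2018, Theorem 3.3). It states that, with probability at least $1-\delta$, every $f\in\mathcal H$ satisfies $R_{\rm SPO}(f)\le\hat R_{\rm SPO}(f)+2\mathfrak R^n_{\rm SPO}(\mathcal H)+\varepsilon_n(\delta)$. ∎

### C. Proof of Proposition 2

The function $V(u):=\min_{w\in S}u^Tw$ is concave and Lipschitz. Alexandrov's theorem states that a finite concave function on $\mathbb R^d$ has a second-order Taylor expansion at almost every point (Evans and Gariepy 1992, Section 6.4). At such a point $v$, the supergradient $w^*(v)$ is the gradient.

Using the expansion for small $h$ and the Lipschitz property for all other $h$, we find $B>0$ such that
$$(v+h)^Tw\ge V(v+h)\ge(v+h)^Tw^*(v)-B\|h\|_2^2\qquad\text{for all }h\in\mathbb R^d,\ w\in S.$$
The choice $h=-(w-w^*(v))/(2B)$ gives $v^T(w-w^*(v))\ge\|w-w^*(v)\|_2^2/(4B)$. Hence $\kappa_S(v)\ge1/(4B)$, and $\tau(v)=1$ whenever $\lambda\le1/(4B)$. ∎
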